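# TRACKING A RANDOM WALK WITH DATA-ADAPTIVE CENSORING: OPTIMAL ERROR AND A TRANSITION TO NOISE-FREE ACCURACY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A network can avoid most of its messages by censoring observations with small innovations. We determine what this costs when the unknown vector drifts. The vector is a Gaussian random walk with step size $\gamma$, measured through independent bounded regressors in Gaussian noise. On average $q$ observations per slot are shared, and the others are discarded. For small $\gamma$, the least mean-square deviation over all causal censoring rules and estimators has order $\gamma/\sqrt{qL}+\gamma^2/q$, where $L$ grows like $\ln(1/q)$. When the first term dominates, the exact constant is given by a censored Fisher information. When the second dominates and the regressors point in all directions, the noise drops out. Nodes that forward single noisy measurements are then asymptotically as accurate as an ideal transmitter that sees the whole vector exactly and speaks equally often. As $q\to0$, this happens if and only if $q\ll\gamma^2L$. Two explicit censored recursions attain the two constants.

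**Index Terms**— Distributed networks, data-adaptive censoring, tracking, event-triggered estimation

## 1. INTRODUCTION

The quantities monitored by a sensor network usually change over time. The network must therefore keep communicating, and its message rate limits its accuracy. Wang, Yu, Ling, Berberidis and Giannakis [1] lower this rate by letting a node discard any observation that its current estimate already predicts well. Their algorithms have a forgetting factor for tracking, but their guarantees concern a constant vector. The long version [2] leaves tracking performance open.

This paper asks how well *any* censoring strategy can track. A censoring node seems badly handicapped. It sees one noisy projection of the vector at a time, and it cannot average the data it discards. We quantify this handicap and show that it disappears under sufficiently heavy censoring.

### 1.1. Related Works

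For a constant vector, innovation-based censoring is developed in [1–3]. Cramér–Rao analyses of particular schedulers appear in [4, 5]. For a moving state and raw noisy measurements, [6] derives a filter for a threshold rule under a Gaussian approximation, and [7] designs randomized triggers that keep the posterior Gaussian. These works evaluate or tune a given family of rules.

Optimality over all rules is known when the transmitter observes the state itself. Level-triggered sampling of scalar Brownian motion is analyzed in [8], and one sign bit per sample suffices [9]. The vector case leads to an ellipsoidal trigger [10]. Rearrangement arguments show that symmetric triggers are jointly optimal with their estimators [11–13]. Our ideal benchmark comes from this line of work.

We also borrow three classical ideas. The first is the integration by parts behind the posterior Cramér–Rao bound [14]. The second is the optimal constant gain for slow drift [15]. The third is that rare tail observations can substitute for memory in hypothesis testing [16]. To our knowledge, matching bounds over all censoring rules for tracking from noisy measurements are new, as is the equivalence with an ideal transmitter.

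### 1.2. Our Contributions and Paper Organization

Section 2 gives the model and two strategies. Section 3 proves three results for that model.

- Theorem 1 gives the exact optimal error under light censoring.
- Theorem 2 gives a necessary and sufficient condition for matching the ideal transmitter as $q\to0$, when the regressors point in all directions.
- Theorem 3 gives the order of the optimal error at every rate, for slow drift.

Inside the transition window $q\asymp\gamma^2L$ we obtain the order but not the constant. Section 4 treats an example, multi-hop delays and non-Gaussian noise.

**Notation.** We write $\|x\|_M^2=x^TMx$. The standard Gaussian density and tail function are $\phi$ and $Q$. The long-run mean of a process is $\langle X\rangle=\limsup_{T}T^{-1}\sum_{t=1}^TE[X(t)]$. Positive constants $c,C$ may change between lines and depend on the model, but never on $\gamma$ or $q$. The symbol $\asymp$ means equality up to such constants.

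## 2. ALGORITHM DEVELOPMENT

### 2.1. Problem Statement

A connected network of $J$ nodes tracks $s(t)\in\mathbb R^p$, with $s(0)=0$. In slot $t$, node $j$ receives the datum $(x_j(t),h_j(t))$, where

$$s(t)=s(t-1)+\gamma w(t),\qquad x_j(t)=h_j^T(t)s(t)+\epsilon_j(t).$$

**Assumption 1.** *The variables $w(t)\sim\mathcal N(0,I)$, $\epsilon_j(t)\sim\mathcal N(0,\sigma_j^2)$ with $\sigma_j>0$, and $h_j(t)$ are mutually independent. The law of $h_j(t)$ has bounded support and does not depend on $t$. Moreover $\sum_jE[h_jh_j^T]\succ0$.*

This assumption holds throughout, and the model parameters are known. Put $g_j=h_j/\sigma_j$ and $\xi_j=\epsilon_j/\sigma_j$. The score of a datum is $S_j=\xi_jg_j$.

The *record* $\mathcal R(t)$ consists of a common random seed and all uncensored data up to slot $t$, with their times and origins. A *censoring strategy* has two parts.

- Node $j$ chooses $c_j(t)\in\{0,1\}$ as any measurable function of $t$, $\mathcal R(t-1)$, its current datum and fresh randomness. The datum enters the record if $c_j(t)=1$ and is lost otherwise.
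- The estimate $\hat s(t)$ is any measurable function of $t$ and $\mathcal R(t)$. In particular, it may exploit silence.

With known noise variances, the local estimates of both algorithms in [1] have this form. We let an uncensored datum reach all nodes over a spanning tree before the next slot. Section 4 removes this idealization.

Fix $W\succ0$. The *rate* is $\langle\sum_jc_j\rangle$, and the mean-square deviation (MSD) is $\langle\|s-\hat s\|_W^2\rangle$. By a change of variables, a general $W$ also covers any nonsingular drift covariance. For $0<q\le J$ define

$$D(\gamma,q)=\inf\{\text{MSD}:\text{rate}\le q\},\qquad L=1+\ln(J/q),\qquad \rho=\gamma\sqrt{L/q}.$$

### 2.2. Two Benchmarks Revisited

The first benchmark measures the information carried by retained data. Let $\mathcal M(q)$ be the set of matrices $\sum_jE[k_jS_jS_j^T]$, where $k_j=k_j(g_j,\xi_j)\in[0,1]$ and $\sum_jEk_j\le q$. This set is convex and compact. Define

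$$F(q)=\min\{\operatorname{tr}(WM^{-1/2}):M\in\mathcal M(q),\ M\succ0\}.$$

Write a minimizer as $G^2$ with $G\succ0$. Let $A$ solve

$$GA+AG=2G^{-1}WG^{-1}.\tag{1}$$

Let $\mu\ge0$ be the smallest number with $\sum_j\Pr(\|S_j\|_A^2>\mu)\le q$.

The second benchmark ignores the noise. An *ideal transmitter* observes $s(t)$ and all data causally and has unlimited memory. It sends arbitrary messages in a long-run expected fraction at most $q$ of the slots. Its receiver may use the messages, their times and the seed. Every censoring strategy is a special case.

Let $\theta$ be the unique positive root of $(p+4)\theta=\operatorname{tr}[(\theta^2I+4W)^{1/2}]$, and put $B=[(\theta^2I+4W)^{1/2}-\theta I]/4$. Then $B\succ0$ and

$$\operatorname{tr}B=\theta,\qquad 2\theta B+4B^2=W.\tag{2}$$

This is the equation for the ellipsoidal trigger of [10]. Set

$$D_{\rm id}=\theta^2\gamma^2/q,\qquad r=\gamma\sqrt{\theta/q}.$$

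For $W=I$ one has $\theta^2=p^2/(2p+4)$.

### 2.3. Censored Tracking Strategies

All nodes hold the same estimate, starting from $\hat s(0)=0$. The normalized innovation is $e_j=(x_j(t)-h_j^T(t)\hat s(t-1))/\sigma_j$.

> **Algorithm 1: Censored Tracker 1 (CT-1)**
>
> In each slot $t$:
> 1. Node $j$ transmits ($c_j=1$) if $e_j^2\|g_j\|_A^2>\mu$.
> 2. All nodes set $\hat s(t)=\hat s(t-1)+\gamma G^{-1}\sum_jc_je_jg_j$.

> **Algorithm 2: Censored Tracker 2 (CT-2)**, for $q<1/2$ and $\tau=Q^{-1}(q)$
>
> In each slot $t$:
> 1. The seed selects one node $j$ uniformly at random.
> 2. That node transmits if $g_j\ne0$ and $|e_j|>\tau+r\|g_j\|_{B^{-1}}$.
> 3. If it does, all nodes add $r\,\mathrm{sign}(e_j)B^{-1}g_j/\|g_j\|_{B^{-1}}$ to the estimate.

CT-1 averages many small corrections. CT-2 makes a few large ones and relies on the steepness of the Gaussian tail. Its test almost never fires while the error is inside the ellipsoid $\|z\|_B\le r$. It fires soon after the error leaves, and only for a regressor nearly normal to the ellipsoid at the exit point. The selected regressor and one sign thus reveal the entire error vector.

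## 3. THEORETICAL ANALYSIS

### 3.1. Derivation of Censored Tracker 1

**Lemma 1.** *We have $G^2=\sum_jE[S_jS_j^T1\{\|S_j\|_A^2>\mu\}]$ and*

$$F(q)=\operatorname{tr}(AG^2)=\mu q+\sum_jE(\|S_j\|_A^2-\mu)_+.\tag{3}$$

*All eigenvalues of $G$ are $\asymp(qL)^{1/2}$, and all eigenvalues of $A$ are $\asymp(qL)^{-3/2}$. Also $\mu\le CL\lambda_{\min}(A)$.*

*Proof.* By (1), $\operatorname{tr}(AG^2)=F(q)$, and the gradient of $\operatorname{tr}(WM^{-1/2})$ at $G^2$ is $-A/2$. Hence $G^2$ maximizes $\operatorname{tr}(AM)$ over $\mathcal M(q)$. Moreover

$$A=2\int_0^\infty e^{-uG}G^{-1}WG^{-1}e^{-uG}\,du\succ0,\tag{4}$$

so $\|S_j\|_A^2$ has no atom except possibly at zero. The Neyman–Pearson lemma now gives the formula for $G^2$ and (3).

Since $k\xi^2\le4Lk+4e^{\xi^2/4-L}$, every $M\in\mathcal M(q)$ has trace at most $CqL$. The rule $|\xi_j|>Q^{-1}(q/2J)$ gives $M\succeq cqL\,I$. Thus $F(q)\le C(qL)^{-1/2}$, which forces $\lambda_{\min}(G)\ge c(qL)^{1/2}$. The remaining claims follow from (4) and $\mu q\le F(q)$. ∎

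### 3.2. Main Results

**Theorem 1 (light censoring).** *Under Assumption 1, if $\rho\le c$, then*

$$\left|\frac{D(\gamma,q)}{\gamma F(q)}-1\right|\le C\rho .$$

*The upper bound is achieved by CT-1, tuned to a rate $(1-O(\rho))q$.*

The next result needs regressors in all directions. A positive density near the origin at one node is enough, and for $p=1$ the condition is automatic.

**Assumption 2.** *Every nonempty open subset of the unit sphere contains $h_j/\|h_j\|$ or $-h_j/\|h_j\|$ with positive probability, for some $j$.*

**Theorem 2 (heavy censoring).** *Let Assumptions 1 and 2 hold. Every ideal transmitter has MSD at least $(1-3q)D_{\rm id}$. Along any sequence of pairs $(\gamma,q)$ with $q\to0$,*

$$\frac{D(\gamma,q)}{D_{\rm id}}\to1\quad\text{if and only if}\quad\rho\to\infty .$$

*When $\rho\to\infty$, the limit is achieved by CT-2, tuned to a rate $(1-o(1))q$.*

**Theorem 3 (all rates).** *Under Assumption 1, for $\gamma\le c$ and all $0<q\le J$,*

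$$D(\gamma,q)\asymp\frac{\gamma}{\sqrt{qL}}+\frac{\gamma^2}{q}.$$

The ratio of the second term to the first is $\rho$. Taking $q$ proportional to $\gamma^2$ in Theorem 2 gives the following consequence.

**Corollary 1.** *Let Assumptions 1 and 2 hold, and fix a target MSD $D_0>0$. As $\gamma\to0$, the least rate that achieves it is $(1+o(1))\theta^2\gamma^2/D_0$.*

This leading term involves neither the noise variances, nor the regressor laws, nor the number of nodes. It applies even when $D_0$ is far below the noise level.

### 3.3. Lower Bounds

Fix a censoring strategy of rate at most $q$ and finite MSD. Let $\mathcal G_t$ be generated by $\mathcal R(t)$ and the whole path $s(\cdot)$. Define

$$\hat S_j(t)=E[S_j(t)\mid\mathcal G_t],\qquad \hat S=\sum_j\hat S_j,\qquad M(t)=E[\hat S(t)\hat S^T(t)].$$

Given $\mathcal G_{t-1}$, the $\hat S_j(t)$ are independent and centered. Since censored data are lost, $E[S_j(i)\mid\mathcal G_t]=\hat S_j(i)$ for all $t\ge i$.

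**Lemma 2.** *(a) We have $\langle\operatorname{tr}(AM)\rangle\le F(q)$, and hence $\langle\operatorname{tr}M\rangle\le CqL$.*

*(b) Let $d(0)=0,d(1),\dots,d(t)$ be deterministic vectors, and put*

$$Y_d(t)=\sum_{i\le t}\Big[d^T(i)\hat S(i)-\gamma^{-1}(d(i)-d(i-1))^Tw(i)\Big].$$

*If $\chi(x,\mathcal R)$ is bounded, with bounded continuous gradient in $x$, then*

$$E[d^T(t)\nabla_x\chi(s(t),\mathcal R(t))]=-E[\chi(s(t),\mathcal R(t))\,Y_d(t)].\tag{5}$$

*Proof.* (a) Condition on $\mathcal G_{t-1}$. Then $\hat S_j$ equals $S_j$ if $c_j=1$, and a fixed vector $m$ otherwise. By orthogonality,

$$E\|\hat S_j\|_A^2-\mu Ec_j=E\|S_j\|_A^2-E\big[(1-c_j)\|S_j-m\|_A^2+\mu c_j\big].$$

The last expectation is at least $E\min(\|S_j-m\|_A^2,\mu)$. Given $g_j$, we have $\|S_j-m\|_A\ge|\xi_j-\xi_0|\,\|g_j\|_A$ for some number $\xi_0$. Also $|\xi_j-\xi_0|$ is stochastically larger than $|\xi_j|$. So the display is at most $E(\|S_j\|_A^2-\mu)_+$. Sum over $j$, average over $t$, and apply Lemma 1.

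(b) Shift the path $s(\cdot)$ in the direction $d(\cdot)$, keeping all data and all randomization fixed. The record does not change. The logarithmic derivative of the joint density is $Y_d(t)$ with $\sum_jS_j$ in place of $\hat S$. Integrate by parts and condition on $\mathcal G_t$. ∎

**Proposition 1.** *If $\gamma\le c$, then $D(\gamma,q)\ge(1-C\gamma)\gamma F(q)$.*

*Proof.* Put $P=\gamma G^{-1}$ and $K=I-\gamma G$, which is a contraction. Apply (5) with $d(i)=K^{t-i}v$ for $i\ge1$ and $v$ arbitrary. By truncation, $\chi$ may be a coordinate of $x-\hat s(t)$. This gives $E[(s(t)-\hat s(t))Y^T(t)]=-I$, where

$$Y(t)=\sum_{i\le t}K^{t-i}[\hat S(i)-Gw(i)]-\gamma^{-1}K^tw(1).$$

Let $\bar\Sigma$ and $\bar M$ be the averages over $t\le T$ of the error second-moment matrix and of $M(t)$. The vectors $\hat S(i)$ and $w(i)$ are all mutually uncorrelated. Expanding the second-moment matrix of $s-\hat s+PY$ therefore gives

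$$\bar\Sigma\succeq2P-\sum_{n\ge0}K^nP(\bar M+G^2)PK^n-O(1/T)I.\tag{6}$$

Let $A_\gamma=\sum_nK^nPWPK^n$. In an eigenbasis of $G$, with eigenvalues $G_a$,

$$(A_\gamma)_{ab}=\frac{\gamma W_{ab}}{G_aG_b(G_a+G_b-\gamma G_aG_b)}=\frac\gamma2A_{ab}(1+O(\gamma)).$$

The condition number of $A$ is bounded, so $A_\gamma\preceq\frac\gamma2(1+C\gamma)A$. Take the trace of (6) against $W$. By Lemma 2(a) and (3), the MSD is at least $2\gamma F(q)-(1+C\gamma)\gamma F(q)$. ∎

For the second bound, rotate coordinates so that $W$ and $B$ are diagonal. Let $\mathbf e_1$ be the first basis vector. We apply the rearrangement method of [11–13] one coordinate at a time. It uses Riesz's inequality [17]: for nonnegative measurable $f,g,h$ on $\mathbb R$ vanishing at infinity,

$$\int h\,(f*g)\le\int h^\sharp(f^\sharp*g^\sharp),$$

where $\sharp$ denotes symmetric decreasing rearrangement.

**Lemma 3.** *Let $Z(0)$ be uniform on the segment $[-\ell,\ell]\mathbf e_1$, where $\ell\ge0$ and $B_{11}\ell^2\le r^2$. Let $Z$ be adapted to a filtration, with $\mathcal N(0,\gamma^2I)$ increments independent of the past. For every bounded stopping time $\nu\ge1$ and deterministic sequence $m(n)$,*

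$$E\sum_{n=0}^{\nu-1}\|Z(n)-m(n)\|_W^2-(2\theta r^2-3\theta^2\gamma^2)E\nu+\frac{r^4}{\gamma^2}\ \ge\ \frac{B_{11}r^2\ell^2}{3\gamma^2}.\tag{7}$$

*Proof.* We first reduce to $m=0$. Fix a coordinate $i$ and condition on the paths of the other coordinates. The conditional probability $\alpha_n$ of $\{\nu>n\}$ depends on those paths only up to time $n$. Let $f_0$ be the law of $Z_i(0)$, and $f_n$ the conditional subdensity of $Z_i(n)$ on $\{\nu>n\}$. Then $f_n\le f_{n-1}*\phi_\gamma$, where $\phi_\gamma$ is the $\mathcal N(0,\gamma^2)$ density.

Set $\tilde f_0=f_0$ and $\tilde f_n=(\tilde f_{n-1}*\phi_\gamma)1_{(-a_n,a_n)}$, choosing $a_n\in[0,\infty]$ so that the mass is $\alpha_n$. These functions are even and unimodal. They are the subdensities for the stopping time $\tilde\nu=\min\{n\ge1:|Z_i(n)|\ge a_n\}$.

We claim that $\int_Hf_n\le\int_{H^\sharp}\tilde f_n$ for every set $H$ of finite length, where $H^\sharp$ is the centered interval of that length. Note that

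$$\int_{H^\sharp}\tilde f_n=\min\Big(\alpha_n,\int_{H^\sharp}\tilde f_{n-1}*\phi_\gamma\Big).$$

This proves the claim for $n=1$. For $n>1$, Riesz's inequality and induction give

$$\int_Hf_{n-1}*\phi_\gamma\le\int f_{n-1}^\sharp\,(1_{H^\sharp}*\phi_\gamma)\le\int\tilde f_{n-1}\,(1_{H^\sharp}*\phi_\gamma),$$

because $1_{H^\sharp}*\phi_\gamma$ is a mixture of indicators of centered intervals. The claim follows.

Taking for $H$ the intervals centered at $m_i(n)$ yields $\int(x-m_i(n))^2f_n\ge\int x^2\tilde f_n$. This also holds for $n=0$. Replacing $\nu$ by $\tilde\nu$ preserves its joint law with the other coordinates. Their costs and $E\nu$ are therefore unchanged. Doing this for $i=1,\dots,p$ reduces the problem to $m=0$.

Now let $V=\|Z\|_B^2$. By (2), the conditional mean increments of $V$ and $V^2$ are

$$\theta\gamma^2\qquad\text{and}\qquad\gamma^2\|Z\|_W^2+\gamma^4(\theta^2+2\operatorname{tr}B^2).\tag{8}$$

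The last term is at most $3\theta^2\gamma^4$. Since $V^2\ge2r^2V-r^4$, optional stopping gives

$$\gamma^2E\sum_{n<\nu}\|Z(n)\|_W^2+3\theta^2\gamma^4E\nu\ge2r^2\theta\gamma^2E\nu-r^4+E[V(0)(2r^2-V(0))].$$

The final expectation is at least $r^2EV(0)=r^2B_{11}\ell^2/3$. ∎

**Proposition 2.** *Every ideal transmitter has MSD at least $(1-3q)D_{\rm id}$. For censoring strategies,*

$$D(\gamma,q)\ge\Big(1-3q+\frac{c}{1+\rho^2}\Big)D_{\rm id}.$$

*Proof.* Cut the first $T$ slots into cycles, starting at slot $0$ and at every slot with a transmission. The expected number of cycles is at most $qT+o(T)$. Given the past at the start of a cycle, the estimates within it follow a deterministic sequence. Apply (7) with $\ell=0$ to each cycle and sum. The MSD is at least

$$2\theta r^2-3\theta^2\gamma^2-qr^4/\gamma^2=(1-3q)D_{\rm id}.$$

For a censoring strategy, we show that many cycles start with residual uncertainty.

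*Step 1: the cost of uncertainty.* Fix the record at the start $t$ of a cycle. The law of the cycle then depends only on $x=s(t)$. Let $\Gamma(x)$ be the left side of (7) for that starting point. By Lemma 3, $\Gamma\ge0$. Its mean over every segment $x+[-\ell,\ell]\mathbf e_1$ is at least $c\ell^2/q$.

Let $f$ be the conditional density of $s(t)$, and put $f^-(x)=\inf_{|a|\le\ell}f(x+a\mathbf e_1)$. Then $f$ dominates the convolution of $f^-$ with the uniform law on the segment. Also $\int f^-\ge1-2\ell\|\partial_1f\|_1$. Hence

$$\int\Gamma f\ge(c\ell^2/q)\,(1-2\ell\|\partial_1f\|_1).\tag{9}$$

*Step 2: many blocks contain a transmission.* Divide time into blocks of $N=\lceil\kappa/q\rceil$ slots. Let $E_k$ be the event that block $k$ contains a transmission. Outside $E_k$, the estimates in the block equal values $m(t)$ that are known at its start. In the second half of the block, $\Pr(|s_1(t)-m_1(t)|\le\gamma\sqrt N/5)<1/4$.

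If the average of $\Pr(E_k)$ is below $1/2$, the average error is therefore at least $c\kappa\gamma^2/q$. Fix $\kappa$ so that this exceeds $2D_{\rm id}$. We may then assume that the average of $\Pr(E_k)$ is at least $1/2$.

*Step 3: the posterior is smooth.* For $k\ge2$, let $t_k$ be the first transmission slot in block $k$, and $f_k$ the posterior density at $t_k$. Let $d(\cdot)$ rise linearly from $0$ to $\mathbf e_1$ over block $k-1$ and then stay constant. The event $\{t_k=t\}$ is determined by $\mathcal R(t)$. So (5) gives the weak derivative

$$\partial_1f_k=f_k\,E[Y_d(t_k)\mid s(t_k),\mathcal R(t_k)].$$

Within block $k$, $Y_d$ is a $\mathcal G_t$-martingale. Consequently

$$\big(E[1_{E_k}\|\partial_1f_k\|_1]\big)^2\le\frac1{\gamma^2N}+\sum_{t\in\text{blocks }k-1,\,k}\operatorname{tr}M(t).$$

By Lemma 2(a), for large $T$ the average of the right side over $k$ is at most $C(q/\gamma^2+L)=C(1+\rho^2)q/\gamma^2$.

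Choose $\ell^2=c\gamma^2/(q(1+\rho^2))$ with $c$ small. Then $B_{11}\ell^2\le r^2$, and the average of $2\ell E[1_{E_k}\|\partial_1f_k\|_1]$ is at most $1/4$. By (9), the cycles that start at the times $t_k$ add at least $c\ell^2/(4qN)\ge cD_{\rm id}/(1+\rho^2)$ per slot. ∎

### 3.4. Analysis of the Two Strategies

The transmission probability of CT-1 can grow exponentially with the error. The next lemma bounds this growth by the restoring force of the update.

**Lemma 4.** *Let $\xi\sim\mathcal N(0,1)$, $e=\xi+y$ and $k=1\{|e|>\tau\}$, with $\tau\ge0$. Put $\pi(y)=Ek$, $\psi=E[ke]$ and $a=E[\xi^21\{|\xi|>\tau\}]$. Then*

$$ay^2\le y\psi\le y^2,\qquad\pi(y)\le\pi(0)+\tfrac12y\psi,$$

$$E\big[(E[\xi\mid k,ke])^2\big]\le E[ke^2]\le a+\tfrac12(3+\tau^2)y\psi.$$

*Proof.* By symmetry and continuity, take $y>0$. We have $y-\psi=E[e1\{|e|\le\tau\}]\ge0$. A change of measure gives

$$\psi=e^{-y^2/2}E[\xi\sinh(\xi y);|\xi|>\tau],\qquad\pi(y)=e^{-y^2/2}E[\cosh(\xi y);|\xi|>\tau].$$

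Both $\sinh(\xi y)/\xi$ and $1\{|\xi|>\tau\}$ increase with $|\xi|$. They are thus positively correlated under the density $\xi^2\phi(\xi)$, which gives $\psi\ge ay$. The bound on $\pi$ follows from $\cosh u\le1+\frac12u\sinh u$.

Let $m=E[k\xi]=\psi-y\pi(y)=2\phi(\tau)e^{-y^2/2}\sinh(\tau y)$. Then $0\le m\le\psi$ and $m\le y(1-\pi(y))$. Gaussian integration by parts gives

$$E[ke^2]=y\psi+\pi(y)+2\tau\phi(\tau)e^{-y^2/2}\cosh(\tau y).$$

The last term is at most $2\tau\phi(\tau)+\frac12\tau^2ym$, and $a=\pi(0)+2\tau\phi(\tau)$. This proves the upper bound on $E[ke^2]$. Finally,

$$E\big[(E[\xi\mid k,ke])^2\big]=E[k\xi^2]+\frac{m^2}{1-\pi(y)}\le(E[ke^2]-y\psi-ym)+ym,$$

where the fraction is read as zero if $\tau=0$. ∎

**Proposition 3.** *If $\rho\le c$, CT-1 has rate at most $(1+C\rho)q$ and MSD at most $(1+C\rho)\gamma F(q)$.*

*Proof.* Put $z=s(t)-\hat s(t-1)$, $u=\sum_jc_je_jg_j$ and $\Theta=E[z^Tu\mid z]$. Given $g_j\ne0$, apply Lemma 4 with $y=g_j^Tz$ and $\tau^2=\mu/\|g_j\|_A^2$. Lemma 1 gives $\|g_j\|^2\tau^2\le CL$. Since $\psi^2\le y\psi$, we also have $\|E[u\mid z]\|^2\le C\Theta$. Therefore

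$$\Theta\ge z^TG^2z,\qquad E\Big[\sum_jc_j\,\Big|\,z\Big]\le q+\frac\Theta2,\qquad E[uu^T\mid z]\preceq G^2+CL\Theta I.$$

Revealing the censored regressors can only increase $M(t)$. So Lemma 4 also gives $M(t)\preceq G^2+CL\,E[\Theta]\,I$.

With $P=\gamma G^{-1}$, the next value of $z$ is $z-Pu+\gamma w$. The mean increment of $\|z\|_{P^{-1}}^2$ is thus at most

$$-(2-CL\operatorname{tr}P)E\Theta+2\gamma\operatorname{tr}G.$$

Here $L\operatorname{tr}P\le C\rho$. Summing over time gives

$$\langle\Theta\rangle\le(1+C\rho)\gamma\operatorname{tr}G\le C\rho q.$$

This proves the rate bound. Up to terms that vanish as $T\to\infty$, it also gives

$$\operatorname{tr}(G^2\bar\Sigma)\le(1+C\rho)\operatorname{tr}(G^2P),\qquad\bar M\preceq(1+C\rho)G^2.$$

The first inequality controls the error in the wrong norm. To change norms, apply the lower bound (6) to CT-1 itself. Since $\gamma\le C\rho$, the second inequality gives $X:=\bar\Sigma-(1-C\rho)P\succeq0$. The first then gives $\operatorname{tr}(G^2X)\le C\rho\operatorname{tr}(G^2P)$. The condition number of $G$ is bounded, so $\operatorname{tr}(WX)\le C\rho\operatorname{tr}(WP)$. Finally, $\operatorname{tr}(WP)=\gamma F(q)$. ∎

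**Proposition 4.** *Let $q\to0$ and $\rho\to\infty$. Then CT-2 has rate at most $(1+o(1))q$, and eventually its MSD is at most $CD_{\rm id}$. Under Assumption 2, its MSD is at most $(1+o(1))D_{\rm id}$.*

*Proof.* Let $\zeta=B^{1/2}(s(t)-\hat s(t-1))/r$ and $v=\|\zeta\|^2$. Write $\zeta^+$ and $v^+$ for their values after the update. Put $\tilde g=B^{-1/2}g_j$ for the selected node. For each of $u=\pm\tilde g/\|\tilde g\|$, the update $\zeta^+=\zeta-u$ occurs with conditional probability

$$Q\big(\tau+r\|\tilde g\|(1-u^T\zeta)\big).$$

The hypotheses imply $\tau\to\infty$ and $r\tau\to\infty$. For $x\ge0$ we have $Q(\tau+x)\le qe^{-\tau x}$ and $Q(\tau-x)\ge qe^{\tau\min(x,\tau)/2}$. Thus, for each fixed $b>0$,

$$Q(\tau+br)/q\to0,\qquad Q(\tau-br)/q\to\infty.\tag{10}$$

Fix $\delta\in(0,1/8]$. Call a transmission *false* if $u^T\zeta<1-\delta$, and *true* otherwise. We use three facts.

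(i) A false transmission has probability $o(q)$, uniformly in $\zeta$, by (10) and dominated convergence. It changes $\|\zeta\|$ by at most one. A true transmission gives $v^+\le v-1+2\delta$.

(ii) There are $\beta,b>0$ such that $\Pr(\|\tilde g\|\ge b,\ |n^T\tilde g|\ge\beta\|\tilde g\|)\ge b$ for every unit vector $n$. Under Assumption 2, compactness of the sphere allows any $\beta<1$. Fix $v_0$ with $\beta\sqrt{v_0}>1$, taking $v_0=1+\delta$ under Assumption 2. By (10), when $v>v_0$, a transmission with $u^T\zeta\ge\beta\|\zeta\|$ has probability at least $\Lambda q$, where $\Lambda\to\infty$. Such a transmission lowers $v$ by at least $\beta\|\zeta\|$, and hence lowers $v^2$ by at least $\beta\|\zeta\|^3$.

(iii) The drift then changes $v^+$ to $v^++\Delta$. By (8), conditionally on the present state, $E\Delta=q$ and

$$0\le E(v^++\Delta)^2-(v^+)^2-q\|s(t)-\hat s(t)\|_W^2/D_{\rm id}\le3q^2.$$

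We now sum the mean increments of three functions of $v$, each bounded below.

*Large errors.* The mean increment of $v^2$ is at most $Cq(1+\|\zeta\|^3)-\Lambda q\beta\|\zeta\|^31\{v>v_0\}$. Hence

$$\langle\|\zeta\|^31\{v>v_0\}\rangle=o(1).\tag{11}$$

In particular $\langle\|\zeta\|^3\rangle\le C$, so the MSD is at most $Cr^2\le CD_{\rm id}$.

*Rate.* The drift adds $q$ to $v$ per slot. False transmissions add $o(q)$ on average, and each true one removes at least $1-2\delta$. The rate is therefore at most $(1+o(1))q/(1-2\delta)$.

*Exact error.* Let Assumption 2 hold, and define

$$U(v)=v-v^2+(v-1-2\delta)_+^2/\delta.$$

Minimizing a quadratic shows that $U(v)\ge v-1-10\delta$ for all $v\ge0$. Also $U(v)\le v$ on $[0,1+2\delta]$, and $U$ is convex beyond this interval.

Consider a true transmission, so that $v^+\le v-1+2\delta\le U(v)+12\delta$. If $v^+\le1+2\delta$, then $U(v^+)\le v^+$. Otherwise convexity gives $U(v^+)\le\max(v^+,U(v))$. In both cases $U$ rises by at most $12\delta$. By (i) and (11), false transmissions contribute $o(q)$ per slot.

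By (iii), the drift changes $v-v^2$ in mean by at most $q-q\|s-\hat s\|_W^2/D_{\rm id}$. Its mean effect on the last term of $U$ is bounded as follows.

- If $v^+\le1+\delta$, it is at most $E\Delta^4/\delta^3=o(q)$.
- If $v^+>1+\delta$, it is at most $Cqv^+/\delta$. By (i) and (11), this case averages to $o(q)$.

Altogether,

$$q\cdot\mathrm{MSD}/D_{\rm id}\le q+12\delta\cdot\text{rate}+o(q).$$

Since $\delta$ is arbitrary, the proposition follows. ∎

### 3.5. Proofs of the Theorems

*Theorem 1.* Proposition 1 gives the lower bound, because $\gamma\le C\rho$. For the upper bound, run CT-1 with $q'=q/(1+C_1\rho)$. By Proposition 3, its rate is at most $q$ for a suitable $C_1$. Since $(q'/q)\mathcal M(q)\subset\mathcal M(q')$, we have $F(q')\le\sqrt{q/q'}\,F(q)$. ∎

*Theorem 2.* Proposition 2 gives the bound for ideal transmitters. It also shows that $\liminf D/D_{\rm id}>1$ along any subsequence on which $\rho$ is bounded. If $\rho\to\infty$, apply Proposition 4 at rate $(1-\eta)q$ and let $\eta\to0$ slowly. ∎

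*Theorem 3.* By Lemma 1, $F(q)\asymp(qL)^{-1/2}\ge c$. Propositions 1 and 2 give $D\ge\max(\gamma F(q)/2,\ D_{\rm id}-3\theta^2\gamma^2)$, which implies the lower bound.

Theorem 1 gives the upper bound when $\rho\le c$. When $\rho>c$, run CT-2 at rate $q/C_2$. For a large constant $C_2$, this rate is small enough and the corresponding $\rho$ is large enough for Proposition 4. The actual rate is then at most $q$, and the MSD is at most $C\gamma^2/q$. ∎

## 4. EXAMPLE AND EXTENSIONS

**Isotropic regressors.** Let $W=I$ and $\sigma_j=\sigma$, and let $h_j$ be uniform on the sphere of radius $\sqrt p$. Put $\tau=Q^{-1}(q/2J)$ and $a=2Q(\tau)+2\tau\phi(\tau)$. The rule $|\xi_j|>\tau$ maximizes $\operatorname{tr}M$ and makes $M$ a multiple of $I$, so it attains $F(q)$. Theorems 1 and 2 become

$$D\sim\frac{p\sigma\gamma}{\sqrt{Ja}}\quad(\rho\to0),\qquad D\sim\frac{p^2\gamma^2}{2(p+2)q}\quad(q\to0,\ \rho\to\infty).$$

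Here the test of CT-1 is exactly the innovation test of [1], with the threshold proposed there. At the censoring ratio $0.6$ used in [1], $a\approx0.871$. For slow drift, discarding 60% of the data thus raises the optimal MSD by about 7%.

**Multi-hop delays.** Suppose that a message travels one hop per slot, in a graph of fixed diameter $d\ge1$. The lower bounds still apply, and both limiting constants remain achievable.

For CT-2, use only every $d$-th slot. This replaces $(\gamma^2,q)$ by $(d\gamma^2,dq)$ and leaves $D_{\rm id}$ unchanged. Using an estimate that is at most $2d$ slots old adds at most $2d\gamma^2\operatorname{tr}W=o(D_{\rm id})$.

For CT-1, freeze the estimate over frames of $n$ slots, and reserve the last $d$ slots of each frame for relaying. Apply the summed correction at the end of the frame. Later drift is independent of earlier corrections, and corrections within a frame are independent given the path. The proof of Proposition 3 therefore applies frame by frame, with $L+n$ in place of $L$ in the bound on $E[uu^T]$. The relative error is $O(n\rho+d/n)$, which vanishes for $n=\lceil\rho^{-1/2}\rceil$.

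**The role of the noise tail.** Let the $\xi_j$ instead have an even, positive, continuously differentiable, log-concave density $f$. Then the conclusion of Corollary 1 holds if and only if $f'/f$ is unbounded.

If it is unbounded, the hazard rate tends to infinity. Hence (10) holds for fixed $r$, with $Q$ the tail function of $f$. Proposition 4 uses only (10) and the symmetry of the noise. The bound for ideal transmitters does not involve the noise.

If it is bounded, so is the score $S_j=-g_jf'(\xi_j)/f(\xi_j)$. Given $\mathcal G_{t-1}$, put $\pi=Ec_j$. Then $\|E[(1-c_j)S_j]\|\le C\min(\pi,1-\pi)$, so $E\|\hat S_j\|^2\le C\pi$. Proposition 2 therefore holds with $L$ replaced by $1$. The required rate then exceeds the ideal rate by a constant factor. Logistic noise is an example.

## 5. REFERENCES

[1] Z. Wang, Z. Yu, Q. Ling, D. Berberidis, and G. B. Giannakis, "Distributed recursive least-squares with data-adaptive censoring," IEEE International Conference on Acoustics, Speech, and Signal Processing, 2017.

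[2] Z. Wang, Z. Yu, Q. Ling, D. Berberidis, and G. B. Giannakis, "Decentralized RLS with data-adaptive censoring for regressions over large-scale networks," arXiv:1612.08263.

[3] D. Berberidis, V. Kekatos, and G. B. Giannakis, "Online censoring for large-scale regressions with application to streaming big data," IEEE Transactions on Signal Processing, vol. 64, 2016.

[4] K. You, L. Xie, and S. Song, "Asymptotically optimal parameter estimation with scheduled measurements," IEEE Transactions on Signal Processing, vol. 61, 2013.

[5] D. Han, K. You, L. Xie, J. Wu, and L. Shi, "Optimal parameter estimation under controlled communication over sensor networks," IEEE Transactions on Signal Processing, vol. 63, 2015.

[6] J. Wu, Q.-S. Jia, K. H. Johansson, and L. Shi, "Event-based sensor data scheduling: Trade-off between communication rate and estimation quality," IEEE Transactions on Automatic Control, vol. 58, 2013.

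[7] D. Han, Y. Mo, J. Wu, S. Weerakkody, B. Sinopoli, and L. Shi, "Stochastic event-triggered sensor schedule for remote state estimation," IEEE Transactions on Automatic Control, vol. 60, 2015.

[8] K. J. Åström and B. Bernhardsson, "Comparison of Riemann and Lebesgue sampling for first order stochastic systems," IEEE Conference on Decision and Control, 2002.

[9] N. Guo and V. Kostina, "Optimal causal rate-constrained sampling of the Wiener process," IEEE Transactions on Automatic Control, vol. 67, 2022.

[10] M. Thelander Andrén, B. Bernhardsson, A. Cervin, and K. Soltesz, "On event-based sampling for LQG-optimal control," IEEE Conference on Decision and Control, 2017.

[11] B. Hajek, K. Mitzel, and S. Yang, "Paging and registration in cellular networks: Jointly optimal policies and an iterative algorithm," IEEE Transactions on Information Theory, vol. 54, 2008.

[12] G. M. Lipsa and N. C. Martins, "Remote state estimation with communication costs for first-order LTI systems," IEEE Transactions on Automatic Control, vol. 56, 2011.

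[13] A. Nayyar, T. Başar, D. Teneketzis, and V. V. Veeravalli, "Optimal strategies for communication and remote estimation with an energy harvesting sensor," IEEE Transactions on Automatic Control, vol. 58, 2013.

[14] P. Tichavský, C. H. Muravchik, and A. Nehorai, "Posterior Cramér–Rao bounds for discrete-time nonlinear filtering," IEEE Transactions on Signal Processing, vol. 46, 1998.

[15] A. Benveniste, M. Métivier, and P. Priouret, *Adaptive Algorithms and Stochastic Approximations*, Springer, 1990.

[16] T. M. Cover, "Hypothesis testing with finite statistics," Annals of Mathematical Statistics, vol. 40, 1969.

[17] E. H. Lieb and M. Loss, *Analysis*, Second Edition, American Mathematical Society, 2001, Chapter 3.
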